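# A Tight Trade-off between Sketch Length and Hashing Time for Multiplication-Free Feature Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

PivotHash and MaskHash sketch a sparse binary vector by assigning its indices to buckets with XORs, subtractions and comparisons. Their authors ask whether some masking rule works without an assumption on the data. We determine how many operations such a rule needs.

Let an index occupy one word of $w=\log d$ bits. Suppose that the similarities of any given pair of $\psi$-sparse vectors must be preserved exactly, with probability $2/3$, using $N$ buckets, where $8\psi^2\le N\le\min(\psi^{O(1)},\sqrt d)$. Put $\ell=\log(N/\psi^2)$. For nonuniform programs with Boolean operations, addition, shifts, branches and small tables, we prove that
$$\Theta\left(\frac{\log w}{\log\left(2+\frac{\log w}{\log (w/\ell)}\right)}\right)$$
operations per index are necessary and sufficient. In this range, length $O(\psi^2)$ always costs $\Theta(\log w)$ operations. When $d$ is polynomial in $\psi$, length $\psi^{2.01}$ costs only $\Theta(\log w/\log\log w)$, which is less than the cost of simulating one multiplication. The upper bound uses $O(\log d)$ random bits.

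**Keywords:** Feature Hashing, Binary Data, Universal Hashing, Word Operations, Lower Bounds.

## 1. Introduction

Feature hashing compresses a high-dimensional binary vector by assigning each index to a bucket and storing one bit per bucket. Pratap et al. (2020) proposed two assignments that use few random bits. PivotHash compares an index with random pivots on a cycle, and MaskHash first XORs the index with random masks. Their analysis of PivotHash assumes that the non-zero indices are *well-spread*, that is, far apart. They ask for a masking rule that saves more randomness, and for one that removes this assumption. We study all rules that can be built from such operations.

**An observation about masks and pivots.** The indices $2i$ and $2i+1$ remain adjacent after any XOR mask, so $k$ random pivots separate them with probability $O(k/d)$. Both algorithms therefore fail on the corresponding pair of unit vectors when $k\ll d$. In particular, Theorem 3 of Pratap et al. (2020) needs the *union* of the two supports to be well-spread.

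**Why the number of operations matters.** The hash function is evaluated once for every non-zero entry of the dataset. With enough operations, a masking rule can simulate any hash function. The question is thus how many operations are needed to remove the assumption, and whether a longer sketch reduces this number.

### 1.1. Our Contribution

Logarithms are to base 2. Let $d=2^w$ and $N=2^b$, and identify indices with $w$-bit words. We begin with two definitions.

**Definition 1.** *A masking program has $w$-bit registers, one of which initially holds the index $x$. A step is one of the following:*

- *a bitwise Boolean operation, or an addition or subtraction modulo $2^w$, on two registers or constants;*
- *a shift or rotation of a register by a constant amount;*
- *a branch on the lowest $a=\lfloor w^{1/4}\rfloor$ bits of a register, with an arbitrary continuation for each value.*

*The output is the lowest $b$ bits of a register. The time is the maximum number of steps on an execution path.*

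Comparisons, variable shifts and lookups in tables of $2^a$ words take $O(1)$ steps. PivotHash and MaskHash with $k$ pivots take $O(k)$ steps. Some limit on tables is necessary, since tabulation hashing takes constant time with tables of $d^{\Omega(1)}$ words.

**Definition 2.** *The sketch of $\mathbf u\in\{0,1\}^d$ under $\mathcal H$ is given by $\mathbf u'[j]=\sum_{i:\mathcal H(i)=j}\mathbf u[i] \pmod 2$. A random $\mathcal H$ is $\psi$-exact if, for each pair of non-zero vectors with at most $\psi$ ones each, with probability at least $2/3$ the sketches have the same Hamming Distance, Inner Product, Jaccard Similarity and Cosine Similarity as the vectors.*

**Theorem 3.** *Fix $C>2$, let $w$ be sufficiently large, and suppose $8\psi^2\le N\le\min(\psi^C,\sqrt d)$. Put*
$$\ell=\log\frac N{\psi^2},\qquad r=\log\frac w\ell,\qquad \tau=\frac{\log w}{\log(2+(\log w)/r)}.$$

(a) *There is a $\psi$-exact masking program, ShearHash, with time $O(\tau)$ and $O(\log d)$ random bits. It uses only XOR, AND with masks, and constant shifts.*

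(b) *Every $\psi$-exact distribution over masking programs of time at most $T$ has $T=\Omega(\tau)$, however many random bits it uses.*

For small $\psi$, the lower bound comes from the following theorem.

**Theorem 4.** *Let $h$ be computed by a masking program of time $T\ge1$. If $x$ is uniform and $y$ is obtained by flipping a uniformly chosen bit of $x$, then*
$$\Pr[h(x)\ne h(y)]\le 2^{8T}\big(\max(a,b)/w\big)^{1/4}.$$

Table 1: Sketch length and time per index. The last two rows assume the range of Theorem 3, and $c>0$ is a constant.

| Algorithm | Restriction | Length | Steps |
|---|---|---|---|
| PivotHash | well-spread union | $O(\psi\log\psi)$ | $O(\psi\log\psi)$ |
| Multiply-shift, simulated | none | $O(\psi^2)$ | $(\log w)^{1+o(1)}$ |
| This work | none | $O(\psi^2)$ | $\Theta(\log w)$ |
| This work | $d=\psi^{O(1)}$ | $\psi^{2+c}$ | $\Theta(\log w/\log\log w)$ |

The fixed masks and shifts of ShearHash are shown to exist by the probabilistic method, and its constants are large. The results are asymptotic, and we report no experiments.

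### 1.2. Applicability of our results

**Universal hashing.** ShearHash has collision probability at most $1/(8\psi^2)$, and every family with this property is $\psi$-exact. Theorem 3 therefore also gives the cost of almost-universal hashing with these parameters.

**Sketches based on OR.** Observation 5 below also holds when each bucket stores an OR, as in Pratap et al. (2019). So does Theorem 3, provided exact preservation is required.

**Other applications.** Flipping any bit of a word changes its parity, its number of ones, and its residue modulo 3. By Theorem 4, computing any of these takes $\Omega(\log w)$ steps. For counting ones, this answers a question of Knuth (2011, Section 7.1.3).

## 2. Background

| Notations | |
|---|---|
| $d=2^w$, $N=2^b$ | dimensions of the data and of the sketch |
| $\psi$ | bound on the number of ones in a vector |
| $\ell=b-2\log\psi$ | excess length of a bucket number; $3\le\ell\le w/2$ |
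| $\varepsilon=\ell/w=2^{-r}$ | relative excess; $1\le r\le\log w$ |
| $\lambda(G)$ | operator norm of the adjacency matrix of a graph $G$ |

**Bucketing sparse vectors (Pratap et al., 2018).** Exactness is equivalent to isolating the non-zero indices.

**Observation 5.** *$\mathcal H$ is $\psi$-exact if and only if it is injective on each given set of at most $2\psi$ indices with probability at least $2/3$. This holds if any two distinct indices collide with probability at most $1/(8\psi^2)$.*

Indeed, injectivity on the union of the supports preserves all four measures. Conversely, split a set into two disjoint supports. Their Hamming Distance is preserved only if $\mathcal H$ is injective on the set. The last claim is a union bound.

**Hashing without multiplication.** Brodnik et al. (1997) multiply words in $(\log w)^{1+o(1)}$ multiplication-free steps, and show that $\Omega(\log w)$ are necessary. Combined with multiply-shift hashing (Dietzfelbinger et al., 1997), this gives the second row of Table 1. Bounded-depth circuit arguments give lower bounds of order $\log w/\log\log w$ for parity and for universal hashing (Mansour et al., 1993; Andersson et al., 1996). They stop there, because polynomial-size circuits of that depth compute both.

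**Codes and expanders.** Placing a random local map between a code and a transposed code is an idea of Ishai et al. (2008) and Druk and Ishai (2014). We also use the repeat-accumulate-accumulate codes of Bazzi et al. (2009), the graph codes of Tanner (1981) and Sipser and Spielman (1996), and distance amplification as in Alon et al. (1995). Both sides of our trade-off depend on how well the subset sums of a few shifts can expand. The character estimates and growth arguments used for this are standard for abelian Cayley graphs (Alon and Roichman, 1994).

**Spectral sensitivity (Koutsoupias, 1993; Aaronson et al., 2021).** The norm $\lambda(G)$ lies between the average and maximum degrees of $G$. It is monotone, it is subadditive under unions, and on a vertex-disjoint union it equals the maximum over the parts. Lemma 11 adapts the divide-and-conquer method used for the quantum query complexity of star-free languages (Aaronson et al., 2019; Childs et al., 2022; see also Lee and Santha, 2026).

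## 3. Detailed Results

### 3.1. ShearHash Details

All maps in this subsection are linear over $\mathbb F_2$, and all programs use only XOR, AND with masks, and constant shifts. Such an operation on a vector of $O(1)$ words costs $O(1)$ steps. We first build a hash function with logarithmic cost, which will be applied to short rows.

**Lemma 6.** *There is a random $m\times m$ matrix $U$, determined by $O(m)$ random mask bits, such that $Uz$ is uniform for every $z\neq0$. Both $U$ and $U^{\mathsf T}$ can be applied in $O(\log m)$ steps on $m$-bit words.*

**Proof** The following maps on $O(m)$ bits take $O(\log m)$ steps.

- Any fixed permutation, by a Beneš network (Knuth, 2011, Section 7.1.3).
- The prefix-XOR matrix $A$ and its transpose, by doubling shifts.
- Copying bits over prescribed consecutive runs. XOR each bit into the start of its run and the position just after the run, then apply $A$.
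- Taking the XOR of each run. Apply $A$, then XOR the values at the ends of consecutive runs.

Put $q=4m$ and $\delta=10^{-5}$. Let $D=A\Pi'A\Pi J$, where $J$ repeats each bit four times and $\Pi,\Pi'$ are independent uniform permutations of $q$ bits.

For $k\ge1$ write $k'=\lceil k/2\rceil$. Counting runs shows that $A$ maps exactly $\binom{q-h}{k-k'}\binom{h-1}{k'-1}$ vectors of weight $k$ to weight $h$ (Divsalar et al., 1998). Hence a uniform vector of weight $k$ is mapped to weight at most $h$ with probability at most
$$\frac{\binom{q-k'}{k-k'}\binom h{k'}}{\binom qk}=\binom k{k'}\frac{\binom h{k'}}{\binom q{k'}}\le(4h/q)^{k/2}.$$
Sum over the weight $k$ of $z$ and the weight $h$ of $A\Pi Jz$. The expected number of $z\ne0$ for which $Dz$ has weight at most $\delta q$ is at most
$$\sum_{h=1}^{q}(4\delta)^{h/2}\sum_{k\ge1}\binom mk(h/m)^{2k}\le\sum_{h=1}^q(4\delta)^{h/2}e^{h^2/m}\le\sum_{h\ge1}(2e^4\sqrt\delta)^h<1.$$
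Fix $D$ with no such $z$.

Also fix a bipartite multigraph with $q$ vertices on each side and $\lceil2q/\delta^2\rceil$ edges, in which any two sets of at least $\delta q$ vertices on opposite sides are joined. Random edges fail to have this property with probability at most $4^qe^{-2q}<1$.

Give each edge an independent uniform bit, let $R$ be the resulting $q\times q$ matrix, and put $U=D^{\mathsf T}RD$. To apply $R$ or $R^{\mathsf T}$, copy the input bits to the edges, AND with the random mask, permute, and XOR over runs. This gives the time bound.

For $y,z\ne0$, some edge joins the supports of $Dy$ and $Dz$. Thus $\langle y,Uz\rangle$ is a non-zero linear form in the random bits. As this holds for every $y\ne0$, the vector $Uz$ is uniform. ∎

Now assume the hypotheses of Theorem 3, and set
$$p=\left\lceil\frac{\log w}r\right\rceil,\qquad t=\left\lceil\frac{162\log w}{\log(3p)}\right\rceil,\qquad \Delta=2^t.$$
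Then $t=O(\tau)$. Also $t\ge40r$, because $p\le2(\log w)/r$ and $\log(3p)\le2p$.

If $t>\frac14\log w$, ShearHash outputs the first $b$ bits of $Ux$, with $m=w$. This takes $O(\log w)=O(\tau)$ steps and has collision probability $1/N\le1/(8\psi^2)$.

For the rest of the construction we may therefore assume
$$\varepsilon^{-40}\le\Delta\le w^{1/4},\qquad\text{and hence}\qquad \ell\ge w^{3/4}.$$
Choose a prime $n\in[w/\Delta,2w/\Delta]$. Pad $x$ with zeros and view it as an *array*, stored row by row, with rows $j\in\mathbb Z_n$ and columns $e\in\{0,1\}^t$.

A map from Lemma 6 with $m=O(\Delta)$ can be applied to all rows at once in $O(t)$ steps. Store each register in $O(1)$ arrays, and after each shift mask out the bits that crossed a row boundary. Different rows may use different random bits.

Given $s_1,\dots,s_t\in\mathbb Z_n$, the *shear* moves cell $(j,e)$ to $(j+\sum_ie_is_i,\,e)$. The shear and its inverse each consist of $t$ masked rotations of the array, so they take $O(t)$ steps.

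**Lemma 7.** *The $s_i$ can be chosen so that, for any two sets of rows of densities $\alpha$ and $\beta$, the fraction of all cells that the shear moves from the first set to the second is at most $\alpha\beta+\varepsilon^{20}\sqrt{\alpha\beta}$.*

**Proof** The operator $f\mapsto\mathbb E_e f(\cdot+\sum_i e_is_i)$ is diagonal in the Fourier basis of $\mathbb Z_n$. Its non-trivial eigenvalues have absolute values $\gamma_k=\prod_i|\cos(\pi ks_i/n)|$, for $k\ne0$.

Choose the $s_i$ independently and uniformly. Since $n$ is prime and $p<n$, expanding the cosine gives
$$\mathbb E\,\gamma_k^{2p}=\left(4^{-p}\tbinom{2p}p\right)^t\le(3p)^{-t/2}\le w^{-81}.$$
Summing over $k$ shows that some choice has $\gamma_k\le w^{-40/p}\le\varepsilon^{20}$ for all $k\ne0$. Expand the indicators of the two sets in the Fourier basis and apply Cauchy–Schwarz. ∎

Fix such a shear. Put $\eta=(\varepsilon/128)^2$, and note that $\varepsilon^{20}\le\eta/9$. The algorithm has three steps.

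**Step 1:** Let $f=\lceil r\rceil+5$. Fix a matrix $P$ with $\Delta$ columns and $\Delta2^{-f}\ge\varepsilon\Delta/64$ rows whose kernel has no non-zero vector of weight at most $\eta\Delta$. There are fewer than $2^{2\sqrt\eta\Delta}=2^{\varepsilon\Delta/64}$ such vectors. By a union bound, we can take $P$ to be the first rows of a matrix from Lemma 6.

Apply $P$ to every row of $x$ and to every row of the sheared $x$. Pack each result by repeating the following $f$ times: shift the second half of the occupied rows into unused columns of the first half. The total length is
$$b_1=2\lceil n2^{-f}\rceil\Delta\le4w2^{-f}+2\Delta\le\ell/4.$$

**Step 2:** Fix $\Delta\times\Delta$ matrices $B_1,\dots,B_6$ from Lemma 6 such that, for every $z\ne0$, the supports of the $B_iz$ together cover more than $2\Delta/3$ positions. Independent choices fail for a given $z$ with probability at most $2^\Delta2^{-6\Delta/3}=2^{-\Delta}$, so such matrices exist.

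Apply each $B_i$ to all rows of $x$, shear the six arrays, and regard the result as $n$ rows of $6\Delta$ bits. Call it $Lx$.

**Step 3:** Let $V$ apply an independent matrix from Lemma 6, with $m=6\Delta$, to each row. The bucket $\mathcal H(x)$ consists of the $b_1$ bits from Step 1 and the first $b-b_1$ bits of $L^{\mathsf T}VLx$.

Each of the three steps costs $O(t)$ operations. Only $V$ is random, and it uses $O(n\Delta)=O(w)$ bits.

**Theorem 8.** *Two distinct indices collide under ShearHash with probability at most $1/(8\psi^2)$.*

**Proof** Let $z\ne0$ be their XOR. We may assume that Step 1 maps $z$ to zero. Call an array *dense* if at least an $\eta^2/2$ fraction of its rows are non-zero.

First, $z$ is dense. Let $\alpha$ and $\beta$ be the fractions of non-zero rows before and after the shear, and let $\omega$ be the fraction of non-zero cells. By the choice of $P$ and Lemma 7,
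$$\eta\sqrt{\alpha\beta}\le\eta\max(\alpha,\beta)\le\omega\le\alpha\beta+\tfrac\eta9\sqrt{\alpha\beta}.$$
Thus $\sqrt{\alpha\beta}\ge\eta/2$, and $\alpha\ge\omega\ge\eta^2/2$.

Next, let $y$ be any dense array. Now let $\alpha$ and $\beta$ be the fractions of non-zero rows of $y$ and $Ly$. The choice of the $B_i$ and Lemma 7 give $\frac23\alpha\le\alpha\beta+\frac\eta9\sqrt\alpha$. Hence $\beta\ge\frac23-\frac{\sqrt2}9>\frac12$.

It follows that $Ly$ and $Lz$ are both non-zero in some row. So $\langle y,L^{\mathsf T}VLz\rangle=\langle Ly,VLz\rangle$ is an unbiased bit for every dense $y$.

At most $2^{n+\eta^2n\Delta/2}\le2^{\ell/4}$ arrays are not dense. Summing over all $y$ supported on the first $b-b_1$ cells, we obtain
$$\Pr[\mathcal H(z)=0]=2^{-(b-b_1)}\sum_y\mathbb E(-1)^{\langle Ly,VLz\rangle}\le2^{-b+\ell/2}=\frac{2^{-\ell/2}}{\psi^2}\le\frac1{8\psi^2}.\qquad∎$$

### 3.2. Separating neighbouring indices

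We now turn to lower bounds. A *latch tree* is a binary tree in which each node outputs a bit at every position $j\in\mathbb Z$.

A leaf has an offset $s$ and outputs $x_{j-s}$, which is taken to be zero if $j-s\notin[0,w)$. An internal node has a state bit, which is zero at all sufficiently low positions. Its output at $j$ is a function of $j$, its state at $j$, and its children's outputs at $j$. Depending only on $j$ and its children's outputs at $j$, it then either *sets* its state at $j+1$ to a specified bit or *holds* its current state.

Write $\sigma_\Phi(j)$ for the vector of all states of a tree $\Phi$ at position $j$. This vector and the input bits read at $j$ determine both the output at $j$ and $\sigma_\Phi(j+1)$.

**Observation 9.** *Fix an execution path of at most $T$ steps, and run it on all inputs, ignoring its branches. Let $s_i$ be the signed shift or rotation amount of step $i$, or zero for other steps. Each register is the output of a latch tree of depth at most $T$. The states of this tree are zero at positions $j\le-Tw$, and its leaf offsets lie, modulo $w$, in*
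$$\Sigma=\Big\{\sum_{i}e_is_i:e\in\{0,1\}^T\Big\}\subseteq\mathbb Z_w.$$

To see this, use one node per operation and duplicate shared operands. A carry is set when the two summand bits agree and held otherwise. A borrow is set when the two bits differ and held otherwise. Constants are part of the position-dependent rules. Outside its $w$ positions, a node outputs zero and sets its state to zero. A shift translates the operand's tree by $s_i$, where $|s_i|<w$. A rotation uses two translates whose offsets differ by $w$. Each step occurs at most once on a path from the root to a leaf.

**Lemma 10.** *Let $G,G_1,\dots,G_k$ be graphs on the same vertices, and let each vertex select at most one $G_i$. If every edge of $G$ belongs to the graph selected by one of its endpoints, then $\lambda(G)\le2(\sum_i\lambda(G_i)^2)^{1/2}$.*

**Proof** Let $A_i$ be the adjacency matrix of $G_i$, and let $P_i$ project onto the vertices that select it. Put $M=\sum_iP_iA_i$. The adjacency matrix of $G$ is entrywise at most $M+M^{\mathsf T}$, and $\|Mv\|^2=\sum_i\|P_iA_iv\|^2\le\sum_i\lambda(G_i)^2\|v\|^2$. ∎

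For an interval $I=[j_0,j_1)$, let $G(\Phi,I)$ consist of the edges of the cube $\{0,1\}^w$ whose endpoints agree on $\sigma_\Phi(j_0)$ and disagree on $\sigma_\Phi(j_1)$.

**Lemma 11.** *If $\Phi$ has depth at most $t$ and $n=|I|$ is a power of two, then $\lambda(G(\Phi,I))\le28^tn^{3/4}$.*

**Proof** We use induction on $t$. A leaf has no states, so its graph is empty. Otherwise let $\Phi_1,\Phi_2$ be the subtrees of the root, and put $Z=28^{t-1}n^{3/4}$. The edges in $G(\Phi_1,I)\cup G(\Phi_2,I)$ contribute at most $2Z$.

On every remaining edge $\{x,y\}$, the root's state differs at $j_1$. Let $j(x)$ be the last position of $I$ at which the root sets its state on input $x$, or $-\infty$ if there is none. Name the endpoints so that $j=j(x)\ge j(y)$. Then $j$ is finite. The root must act differently on $x$ and $y$ at $j$, since it holds on both afterwards. So a child's output differs at $j$, and one of two cases occurs.

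*The flipped bit is read by a leaf at position $j$.* For each $j$, such edges form a graph $R_j$ of degree at most $2^t$. Let $x$ select $R_{j(x)}$. By Lemma 10, these edges contribute at most $2\cdot2^t\sqrt n\le4Z$.

*Some $\sigma_{\Phi_i}(j)$ differs.* Split $[j_0,j)$ into blocks of decreasing power-of-two lengths, following the binary expansion of $j-j_0$. The states agree at $j_0$, so the edge lies in $G(\Phi_i,I')$ for one of these blocks $I'$. A block of length $n/2^k$, where $k\ge1$, is one of the $2^k$ aligned blocks of that length in $I$, and $x$ determines which. For fixed $i$ and $k$, Lemma 10 gives the bound
$$2\cdot2^{k/2}\cdot28^{t-1}(n/2^k)^{3/4}=2\cdot2^{-k/4}Z.$$
The sum over $i$ and $k$ is less than $22Z$.

The total is at most $(2+4+22)Z=28Z$. ∎

**Proof of Theorem 4.** Put $m=\max(a,b)$, and let $n\in[Tw,2Tw)$ be a power of two. Consider a branch or output instruction, and let $\Phi$ be the tree of the register it reads. The value read is determined by $\sigma_\Phi(0)$ and the input bits read at positions $0,\dots,m-1$. So the edges that change this value lie in $G(\Phi,[-n,0))\cup R_0\cup\dots\cup R_{m-1}$. This graph has norm at most $28^Tn^{3/4}+2^Tm$.

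Assign each edge with $h(x)\ne h(y)$ to the first instruction at which $x$ and $y$ read different values. Distinct instructions at the same depth of the program are reached by disjoint sets of inputs. The graph of all these edges therefore has norm at most
$$(T+1)\big(28^T(2Tw)^{3/4}+2^Tm\big)\le(T+1)(2T+1)28^T\,w\,(m/w)^{1/4}.$$
Its average degree is $w\Pr[h(x)\ne h(y)]$, and $(T+1)(2T+1)28^T\le168^T\le2^{8T}$. ∎

### 3.3. Limits on improving the performance of ShearHash

For large $\psi$ we show that a fast program crowds certain subcubes into too few buckets. Identify bit positions with $\mathbb Z_w$. For $S\subseteq\mathbb Z_w$, an *$S$-subcube* is obtained by fixing all input bits outside $S$. Put
$$E=2T\log w+4aT+16,\qquad c(S)=\min(|S|,2\log\psi)-E.$$
Call $S$ a *bottleneck* for a tuple $(s_1,\dots,s_T)\in\mathbb Z_w^T$ if the output of every execution path with these shift amounts takes at most $2^{c(S)}$ values on each $S$-subcube.

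**Lemma 12.** *If every tuple has a bottleneck, then no distribution over programs of time at most $T$ is $\psi$-exact.*

**Proof** Put $M=2^{aT}$. We build a random set $X$ of indices, independently of the program. For each tuple, fix a bottleneck $S$ and put $z=\lceil2^{c(S)/2}\rceil$. Choose $6M$ independent uniform $S$-subcubes, and draw $32Mz$ independent uniform points from each. Let $X$ contain all points drawn. Then
$$|X|\le w^T\cdot384M^2\psi2^{-E/2}\le2\psi.$$

Fix a program. It has at most $M$ execution paths, so some path is followed by a set $Y$ of inputs of density at least $1/M$. Consider the subcubes chosen for this path's tuple. In each, $Y$ has density at least $1/(2M)$ with probability at least $1/(2M)$. So one of them has this property, except with probability $e^{-3}$. Consider the points drawn from the first such subcube.

- The expected number in $Y$ is at least $16z$. By a Chernoff bound, at least $4z$ lie in $Y$, except with probability $e^{-4}$.
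- Given which draws lie in $Y$, their buckets are independent and identically distributed on at most $z^2$ values. By the birthday bound, two buckets coincide, except with probability $e^{-4z(4z-1)/(2z^2)}\le e^{-6}$.
- All the points are distinct, except with probability $(32Mz)^2/2^{|S|+1}\le2^{-5}$.

Thus every fixed program is injective on $X$ with probability less than $1/2$. Averaging over the program contradicts Observation 5. ∎

For $Q\subseteq\mathbb Z_w$, write $\partial Q=\{j\notin Q:j-1\in Q\}$.

**Lemma 13.** *Fix a tuple, and suppose $S+\Sigma\subseteq Q$. Then $S$ has a translate $S'$ such that the output of every path with this tuple takes at most $2^c$ values on each $S'$-subcube, where*
$$c=\frac bw\big(|Q|+2^T|\partial Q|\big)+2^T.$$

**Proof** At an output position outside $Q$, no leaf reads a bit of $S$. On an $S$-subcube, the outputs along a maximal run of such positions are therefore determined by the states at the start of the run. There are fewer than $2^T$ states. Hence the whole output is determined by
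$$|Q\cap[0,b)|+2^T\big(1+|\partial Q\cap[0,b)|\big)$$
bits. The average of this quantity over the $w$ simultaneous translates of $S$ and $Q$ is $c$. ∎

**Lemma 14.** *Assume the hypotheses of Theorem 3, and that $\log\psi\ge\sqrt w$. Let $T\ge1$ and $K=\lceil(80T/r)^2\rceil$. If $(K+1)^T\le w^{1/8}$, then every tuple has a bottleneck.*

**Proof** Put $g=\lceil w^{1/3}\rceil$ and $\rho=2^{r/40}$. Since $2^T\le w^{1/8}$ and $w$ is large, we have $2^T+E\le g/8$.

Let $F_0=[0,g)$ and $F_{k+1}=F_k+\Sigma$ in $\mathbb Z_w$. Then $|F_K|\le g(K+1)^T\le\sqrt w$. So some $k<K$ satisfies
$$|F_{k+1}|/|F_k|\le(K+1)^{T/K}\le2^{2T/\sqrt K}\le\rho.$$
Put $F=F_k$. This set is a union of arcs of length $g$, and $|F+\Sigma|\le\min(\rho|F|,\sqrt w)$.

*Case 1: $\log(w/b)\ge r/20$.* Here we let only the bits of $F$ vary. Apply Lemma 13 with $S=F$ and $Q=F+\Sigma$. We have $|\partial Q|\le|Q|/g$ and $\rho b/w\le\sqrt{b/w}\le1/\sqrt2$. Therefore
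$$c+E\le\frac{9}{8\sqrt2}|F|+\frac g8\le|F|=\min(|S|,2\log\psi).$$

*Case 2: $\log(w/b)<r/20$.* Here we fix enough input bits to freeze many output bits. Note that $r>20$, because $w/b\ge2$.

Let $m=\lfloor w/(2|F+\Sigma|)\rfloor$, so that $m\ge w/(4|F+\Sigma|)$ and $m|F|\le w/2$. The union of $m$ independent uniform translates of $F$ has expected size at least $w(1-e^{-m|F|/w})\ge m|F|/2$. Hence some such union $W$ has $|W|\ge w/(8\rho)$. Since $-\Sigma$ is a translate of $\Sigma$, also $|W-\Sigma|\le m|F+\Sigma|\le w/2$.

Apply Lemma 13 with $S=\mathbb Z_w\setminus(W-\Sigma)$ and $Q=\mathbb Z_w\setminus W$. As $|\partial Q|\le|W|/g$, we get
$$c+E\le b-\frac{7b|W|}{8w}+\frac g8\le b-\frac b{10\rho}+\frac g8.$$
Now $b/\rho>w2^{-3r/40}=\ell\,2^{37r/40}$. This is at least $20\ell$ because $r>20$. It is also at least $w^{37/40}\ge20g$ because $r\le\log w$. Consequently
$$c+E\le b-\ell=2\log\psi\le w/2\le|S|.$$

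In both cases, the translate given by Lemma 13 is a bottleneck. ∎

**Proof of Theorem 3.** Part (a) follows from the construction in Subsection 3.1, Theorem 8 and Observation 5.

For part (b) we may assume $T\ge1$. Suppose first that $\log\psi<\sqrt w$, so that $b\le C\sqrt w$. By Observation 5, each pair of indices is separated with probability at least $2/3$. Averaging Theorem 4 over the program gives $2/3\le2^{8T}(C/\sqrt w)^{1/4}$. Thus $T=\Omega(\log w)=\Omega(\tau)$.

Otherwise, Lemmas 12 and 14 give $(K+1)^T>w^{1/8}$. If $T>\log w$, we are done. If not, then $K+1\le(2+80(\log w)/r)^2$, and
$$T>\frac{\log w}{16\log(2+80(\log w)/r)}=\Omega(\tau).\qquad∎$$

**Open Questions:** (i) Can time $O(\tau)$ be achieved with only $O(\log\psi+\log\log d)$ random bits and an efficient set-up procedure? (ii) Can the fixed masks and shifts be made explicit, with small constants? (iii) What is the trade-off when $N$ is superpolynomial in $\psi$?
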